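\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent\textbf{Proof.}\quad}
  {\hspace*{\fill}\textsc{q.e.d.}\medskip\par}

\newcommand{\tlaplus}{TLA$^+$}
\newcommand{\imp}{\Rightarrow}
\newcommand{\deq}{\triangleq}
\newcommand{\nx}{\mathord{\bigcirc}}
\newcommand{\rs}{\mathord{\upharpoonright}}
\newcommand{\Nat}{\mathit{Nat}}
\newcommand{\none}{\mathit{none}}
\newcommand{\last}{\mathit{last}}
\newcommand{\tp}{\mathit{top}}
\newcommand{\Dec}{\mathit{Dec}}
\newcommand{\Hist}{\mathit{Hist}}
\newcommand{\Server}{\mathit{Server}}
\newcommand{\Countdown}{\mathit{Countdown}}
\newcommand{\Co}{\mathsf{C}}
\newcommand{\CB}{\mathsf{C}_B}
\newcommand{\CN}{\mathsf{C}_{\Nat}}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{Coalescing and Large Cardinals:\\
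The Reach of Temporal Reasoning over the Natural Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend coalescing by a temporal prover that sees quantifiers over the
natural numbers and no others. Given a history variable and a perfect
set-theoretic backend, the extension is complete exactly for state spaces
smaller than every measurable cardinal, and one fixed Barcan formula then
suffices. If $\kappa$ is $(\kappa+2)$-strong, it cannot even prove that a
countdown through the ordinals below $\kappa+2$ terminates.
\end{abstract}

\section{Introduction}

Coalescing, introduced by Doligez, Kriener, Lamport, Libal, and
Merz~\cite{coalescing}, allows a proof in first-order temporal logic to be
checked by two provers, neither of which understands that logic. A prover for
first-order logic (FOL) sees an obligation with its temporal subformulas
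replaced by fresh symbols. A prover for propositional temporal logic (PTL)
sees it with its first-order subformulas replaced. Doligez et al.\ outline a
proof that this suffices for the safety properties of \tlaplus{}
specifications, given a history variable and an oracle for set theory. For the
Barcan formula
\[
  (\forall x:\Box\varphi)\;\imp\;\Box(\forall x:\varphi)
\]
and for arguments by well-founded orderings, they propose a third backend,
which they expect to be needed only occasionally.

How much must this third backend see? Since time is indexed by the natural
numbers, an obvious proposal is to leave quantifiers over $\Nat$ visible and
to coalesce all others. Set theory then remains the business of the FOL
prover alone. We determine when this proposal works. Throughout, the states
of the system range over a set $\Sigma$, a history variable is available, and
all backends are perfect. In particular, the FOL backend may apply
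set-theoretic reasoning to the fresh symbols.

\begin{itemize}
\item If $\Sigma$ is smaller than every measurable cardinal, then every valid
  property has a proof in which just one step is not handled by coalescing.
  That step is always the same formula, a Barcan formula over $\Nat$ of modal
  depth one. For infinite $\Sigma$ it cannot be omitted
  (Theorems~\ref{thm:small} and~\ref{thm:exact}).
\item For every other $\Sigma$, a simple liveness property is unprovable, even
  with unlimited use of the third backend (Theorem~\ref{thm:exact}).
\item That property quantifies over fairness conditions. For \emph{flat}
  properties, in which no modality lies in the scope of a quantifier, a
  measurable cardinal does not force incompleteness: in Kunen's model $L[U]$,
  the single Barcan formula suffices for every $\Sigma$
  (Theorem~\ref{thm:flat}). But if $\kappa$ is $(\kappa+2)$-strong, then the
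  three backends cannot prove $\neg\Box(v'<v)$ for a variable $v$ that ranges
  over $\kappa+2$ (Theorem~\ref{thm:countdown}).
\end{itemize}
Whether the proposal is complete for flat properties over all state spaces is
therefore independent of ZFC, provided that such a cardinal is consistent.

\paragraph{Outline of this Paper.}
Section~\ref{sec:motivation} presents the two examples and discusses earlier
work. Section~\ref{sec:proofs} defines the proof systems.
Section~\ref{sec:small} proves completeness below the first measurable
cardinal, and Section~\ref{sec:measurable} shows that this bound is exact.
Section~\ref{sec:flat} treats flat properties, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Motivation}\label{sec:motivation}

\subsection{Two Sample Specifications}

Fix $\none\in\Sigma$ and let $S=\Sigma\setminus\{\none\}$ be a set of clients.
A server keeps the client that is waiting, if there is one, in the
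variable~$v$:
\begin{align*}
 \mathit{Serve}(p) &\deq v=p\land v'=\none\\
 \mathit{Next} &\deq (v=\none\land v'\in S)\lor\exists p\in S:\mathit{Serve}(p)\\
 \mathit{Fair}(p) &\deq \Box\bigl(\Box(v=p)\imp\Diamond\mathit{Serve}(p)\bigr)\\
 \mathit{Spec} &\deq v=\none\land\Box(\mathit{Next}\lor v'=v)
                     \land\forall p\in S:\mathit{Fair}(p)\\
 \Server &\deq \mathit{Spec}\imp\Box\Diamond(v=\none).
\end{align*}
The formula $\Server$ is valid. If $v$ differs from $\none$ from some point
on, then it keeps one value $p\in S$ forever, which contradicts
$\mathit{Fair}(p)$. This argument instantiates an assumption made in the
initial state with a client that is identified only later. That is a use of
the Barcan formula over~$S$.

For the second example, let $\Sigma$ be an ordinal and put
\[
  \Countdown\deq\neg\Box(v'<v).
\]
This valid formula has no quantifiers. The FOL backend knows that there is no
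infinite descending sequence of ordinals. The difficulty lies in convincing it
that the future values of $v$ form a sequence.

\subsection{Ultrafilters in Temporal Proofs}

Let $h$ be the history variable. Coalescing turns $\Diamond(h\in X)$ into an
opaque predicate of $X$. Exactly one history of length $m$ occurs, so the sets
$X\subseteq\Sigma^m$ that satisfy this predicate form an ultrafilter. The
Barcan formula over $\Nat$ tells the FOL backend that the ultrafilter is
countably complete. Below the first measurable cardinal, the backend can
conclude that it is principal, and so recover the history. At a measurable
cardinal, it cannot exclude a future client that differs from each particular
client.

The countdown is harder to refute. One can let the future values be generic
ordinals below a measurable cardinal, in decreasing order. But a proof can
repeat its reasoning after the first step, so the second value needs measures
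of its own that predict the same future, and so on. We obtain these from the
measure sequences of Radin~\cite{radin}.

Relative completeness is classical for temporal systems that have unrestricted
quantifier laws or a rule for arbitrary well-founded
orderings~\cite{szalas,manna}. TLA has such a rule~\cite{lamport}, and recent
reductions to first-order obligations also take the soundness of ranking
arguments as given~\cite{lotan}. Our question is when such principles can be
derived. Abadi~\cite{abadi} used auxiliary definitions, including a clock, to
reproduce classical reasoning about explicit time within temporal logic.
Lemma~\ref{lem:transfer} adapts his idea. The closest analogue of
Theorem~\ref{thm:exact} that we know comes from category theory:
Blass~\cite{blass} proved that all exact endofunctors of the category of sets
are isomorphic to the identity iff there are no measurable cardinals. Towers
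of measures and their well-foundedness are standard notions of set
theory~\cite{martinsteel}.

\section{Coalescing Proofs}\label{sec:proofs}

\subsection{Syntax and semantics}

We work in ZFC. Fix a limit ordinal $\lambda>\omega$ and a non-empty
\emph{state space} $\Sigma\in V_\lambda$. Rigid variables range over
$V_\lambda$. The rigid signature has a fixed interpretation $\mathcal I$ in
$V_\lambda$. It contains $\in$, a constant for each element, and symbols for
all relations and functions definable from these.

Sequences are indexed from $1$. We write $\Sigma^+$ and $\Sigma^\omega$ for
the non-empty finite and the infinite sequences over $\Sigma$. A finite
sequence $s$ has length $|s|$, last entry $\last(s)$, prefixes $s\rs m$, and
one-element extensions $s\cdot a$. We put
$X\cdot\Sigma=\{s\cdot a:s\in X,\ a\in\Sigma\}$.

There are two flexible variables: $v$, which stands for the tuple of all
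system variables, and the history variable $h$. Terms are built from rigid
variables and $v,h,v',h'$. Formulas are given by
\[
 \varphi::=\text{atomic}\mid\textsc{false}\mid\varphi\imp\varphi\mid
 \forall x:\varphi\mid\Box\varphi\mid\nx\varphi
\]
and are identified up to renaming of bound variables. They have the usual
linear-time semantics, where $\nx$ is the next-state operator and $\Diamond$
abbreviates $\neg\Box\neg$. We do not require invariance under stuttering.

The \emph{depth} of a formula is its nesting depth of $\Box$ and $\nx$. An
\emph{action} is a formula of depth $0$. A \emph{state formula} is an action
$p$ without primes, and $p'$ is obtained by priming its flexible variables. An
action or term without flexible variables is \emph{rigid}.

A \emph{property} is a closed formula without $h$ or $h'$. It is \emph{valid}
if it holds whenever the successive values of $v$ form a sequence in
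$\Sigma^\omega$. It is \emph{flat} if no modality occurs in the scope of a
quantifier. The history variable is governed by
\[
 \Hist\deq h\in\Sigma^+\land v=\last(h)\land v'\in\Sigma\land h'=h\cdot v'.
\]

\subsection{Proof steps}

Following~\cite{coalescing}, we obtain $\varphi_{FOL}$ by replacing each
outermost modal subformula $\psi$ of $\varphi$ by a fresh predicate symbol
applied to the free rigid variables $\vec z$ of $\psi$, in order of first
occurrence. The symbol depends only on the abstraction of $\psi$ over
$\vec z$, up to renaming. The terms $v,h,v',h'$ become fresh constants. We
obtain $\varphi_{ML}$ by replacing the outermost atomic and quantified
subformulas by propositional letters.

To describe the third backend, call a \emph{trace} any assignment of a truth
value to each closed formula at each position $m\in\mathbb N$ such that
\begin{itemize}
\item rigid sentences have their values in $\mathcal I$,
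\item \textsc{false}, $\imp$, $\nx$, and $\Box$ obey their usual clauses, and
\item $\forall n\in\Nat:\psi$ is true at a position iff $\psi[k/n]$ is true
  there for all $k\in\mathbb N$.
\end{itemize}
All other quantified formulas are treated as atoms.

\begin{definition}[Proof systems]
A derivation is a finite sequence of formulas. Each one is an axiom or follows
from a set $\Gamma$ of earlier ones. The axioms are $\Hist$ and the
\emph{prime axioms} $\nx p\equiv p'$ for state formulas $p$. A formula
$\varphi$ follows from $\Gamma$
\begin{itemize}
\item by a \emph{FOL step} if every expansion of $\mathcal I$ to the fresh
  symbols that satisfies the universal closures of $\Gamma_{FOL}$ satisfies
  that of $\varphi_{FOL}$;
\item by a \emph{PTL step} if $\varphi_{ML}$ holds everywhere in every
  propositional linear-time model in which $\Gamma_{ML}$ holds everywhere;
\item by a \emph{$\Nat$ step} if all closed instances of $\varphi$ hold
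  everywhere in every trace in which all closed instances of $\Gamma$ hold
  everywhere.
\end{itemize}
The system $\Co$ has FOL and PTL steps, and $\CN$ has all three kinds. The
system $\CB$ is $\Co$ with the one additional axiom
\[
 B\ \deq\ \bigl(\forall n\in\Nat:\Box(f[h]\neq n)\bigr)\imp
          \Box\bigl(\forall n\in\Nat:f[h]\neq n\bigr),
\]
where $f$ is a rigid variable and $f[h]$ is function application. A property
$\theta$ is \emph{provable} if $|h|=1\imp\theta$ is derivable.
\end{definition}

Every derivable formula holds throughout every behavior that always satisfies
$\Hist$. The formula $B$ is a $\Nat$ step without premises, so $\CN$ includes
$\CB$. Every PTL step is also a $\Nat$ step.

A FOL step reads free variables universally, so it includes generalization.
It also models a backend in which separation and induction apply to formulas
containing fresh symbols. Our positive results need this. They apply $\nx$
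only to state formulas, as \tlaplus{} requires of \emph{prime}, unless the
property itself does otherwise.

\begin{lemma}\label{lem:rigid}
For a rigid formula $r$, a rigid term $t$, and any formula $\varphi$, the
system $\Co$ derives $r\equiv\Box r$, $r\equiv\Diamond r$, and
$x=t\imp(\varphi\equiv\varphi[t/x])$.
\end{lemma}
\begin{proof}
The first two follow by PTL steps from the prime axiom $\nx r\equiv r$. The
third follows by induction on $\varphi$. The modal cases are PTL steps that
use $x=t\imp\Box(x=t)$, and the other cases are FOL steps.
\end{proof}

FOL steps can therefore instantiate variables by rigid terms inside coalesced
formulas. We present derivations as set-theoretic arguments, each of which is
a FOL step. The words ``by PTL'' mark a premise that is obtained by a PTL step
from earlier formulas, prime axioms, and actions implied by $\Hist$. In such a
premise, the objects under discussion are rigid variables, and the assumptions
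about them are antecedents.

\section{Completing Coalescing by One Barcan Formula}\label{sec:small}

\subsection{The tower of future histories}

A \emph{tower} is a sequence $(U_m)_{m\geq m_0}$ such that $U_m$ is a
countably complete ultrafilter on $\Sigma^m$, and $X\in U_m$ implies
$X\cdot\Sigma\in U_{m+1}$. Within derivations we put
\[
 D(X)\deq\Diamond(h\in X),\qquad U_m\deq\{X\subseteq\Sigma^m:D(X)\},
\]
where statements about $U_m$ abbreviate formulas containing $D$.

\begin{lemma}\label{lem:tower}
The system $\CB$ derives that $(U_m)_{m\geq|h|}$ is a tower and that, for all
$X\subseteq\Sigma^+$,
\begin{equation}\label{eq:box}
 \Box(h\in X)\ \equiv\ \forall m\in\Nat:m\geq|h|\imp X\cap\Sigma^m\in U_m.
\end{equation}
\end{lemma}
\begin{proof}
For $X,Y\subseteq\Sigma^+$ and $m\in\Nat$, the following hold by PTL.
\begin{enumerate}
\item[(i)] $h\in X\imp D(X)$,\quad $\neg D(\emptyset)$,\quad and\quad
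  $X\subseteq Y\land D(X)\imp D(Y)$.
\item[(ii)] $D(X)\imp D(X\cdot\Sigma)$.
\item[(iii)] If $X,Y\subseteq\Sigma^m$, then $D(X)\imp|h|\leq m$ and
  $D(X)\land D(Y)\imp D(X\cap Y)$.
\item[(iv)] $\Box(h\in X)\equiv\neg D(\Sigma^+\setminus X)$.
\end{enumerate}
For (iii) we use the action $|h|\geq m\imp|h'|>m$. It shows that $|h|=m$ holds
at most once, and never after $|h|>m$.

For a function $f$ on $\Sigma^+$, contraposing $B$ and rewriting its two modal
subformulas by PTL gives
\[
 D(f^{-1}\Nat)\imp\exists n\in\Nat:D(f^{-1}\{n\}).
\]
Given sets $X_n\subseteq\Sigma^+$, let $f[s]$ be the least $n$ with
$s\in X_n$, or a value outside $\Nat$ if there is none. Using (i), we obtain
\begin{enumerate}
\item[(v)] $D(\bigcup_nX_n)\equiv\exists n\in\Nat:D(X_n)$.
\end{enumerate}
By (i), (ii), and induction, $D(\Sigma^m)$ holds for all $m\geq|h|$. For these
$m$, the set $U_m$ is a proper filter by (i) and (iii), and a countably
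complete ultrafilter by (v). The tower condition is (ii). Finally, by (iv),
(v), and (iii), the formula $\Box(h\in X)$ fails iff
$\Sigma^m\setminus X\in U_m$ for some $m\geq|h|$.
\end{proof}

\subsection{Completeness for small state spaces}

For a formula $\varphi$ without $h$ and $h'$, and a fresh rigid variable
$\sigma$, let $\varphi^*(\sigma,n)$ be the standard translation. It replaces
$v,v'$ in atomic formulas by $\sigma_n,\sigma_{n+1}$, commutes with the
connectives and quantifiers, and satisfies
\[
 (\nx\psi)^*(\sigma,n)=\psi^*(\sigma,n+1),\qquad
 (\Box\psi)^*(\sigma,n)=\forall m\in\Nat:m\geq n\imp\psi^*(\sigma,m).
\]
Let $\widehat\varphi$ be the state formula $\varphi^*(\sigma,|h|)$.

\begin{lemma}\label{lem:transfer}
Let $\theta$ be a valid property, and let $P$ be a formula of the form
$\Box\chi$ whose only free variable is $\sigma$. Assume that $\CB$ derives
$\exists\sigma\in\Sigma^\omega:P$, and that it derives
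$P\imp(A\equiv\widehat A)$ for each maximal action subformula $A$ of $\theta$.
Then $\CB$ derives $\theta$.
\end{lemma}
\begin{proof}
We derive $P\imp(\varphi\equiv\widehat\varphi)$ by induction on the
subformulas $\varphi$ of $\theta$, starting from the maximal actions.
Connectives and quantifiers are handled by FOL steps. Since $P$ begins with
$\Box$, the claim for $\psi$ yields, by PTL,
\[
 P\imp(\nx\psi\equiv\nx\widehat\psi)\qquad\text{and}\qquad
 P\imp(\Box\psi\equiv\Box\widehat\psi).
\]
The case $\varphi=\nx\psi$ now follows from the prime axiom for
$\widehat\psi$ and from $|h'|=|h|+1$.

For $\varphi=\Box\psi$, it remains to derive
$\widehat\varphi\equiv\Box\widehat\psi$. The action
$\widehat\varphi\imp\widehat\psi\land\widehat\varphi\,'$ follows from $\Hist$,
so $\widehat\varphi\imp\Box\widehat\psi$ by PTL. Conversely, $\psi^*(\sigma,m)$
is rigid, so by PTL
\[
 m\in\Nat\land\Box\widehat\psi\land D(\Sigma^m)\imp\psi^*(\sigma,m).
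\]
Lemma~\ref{lem:tower} gives $D(\Sigma^m)$ for all $m\geq|h|$. Hence
$\Box\widehat\psi\imp\widehat\varphi$.

We have derived $P\imp(\theta\equiv\widehat\theta)$. Since $\theta$ is valid,
$\sigma\in\Sigma^\omega\imp\widehat\theta$ follows from $\Hist$ by a FOL step.
One more FOL step yields $\theta$.
\end{proof}

Call a set \emph{small} if its cardinality is below every measurable cardinal.
(If there are no measurable cardinals, then all sets are small.) By a
classical result of Ulam, a set is small iff every countably complete
ultrafilter on it is principal~\cite[Chapter~10]{jech}.

\begin{theorem}\label{thm:small}
If $\Sigma$ is small, then every valid property is provable in $\CB$.
\end{theorem}
\begin{proof}
Let $X_\sigma=\{s\in\Sigma^+:\last(s)=\sigma_{|s|}\}$ and
$P\deq\Box(h\in X_\sigma)$. We argue in $\CB$. Each $\Sigma^m$ is small, so for
$m\geq|h|$ the ultrafilter $U_m$ is generated by a single sequence $a_m$.
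Choose $\sigma\in\Sigma^\omega$ with $\sigma_m=\last(a_m)$ for these $m$. Then
$P$ holds by~\eqref{eq:box}.

By PTL, $P$ implies $h\in X_\sigma$ and $h'\in X_\sigma$. It therefore implies
$v=\sigma_{|h|}$ and $v'=\sigma_{|h|+1}$, and so $A\equiv\widehat A$ for every
action $A$ without $h$ and $h'$. Lemma~\ref{lem:transfer} applies.
\end{proof}

\section{Incompleteness at a Measurable Cardinal}\label{sec:measurable}

\subsection{Layered models}

Our lower bounds use models in which quantifiers range over the standard
universe, but the state reached after $m$ steps is given by an ultrafilter. A
point of layer $n$ has enough information to evaluate formulas of depth $n$.

\begin{definition}[Layered model]
A layered model consists of sets $Q_0,Q_1,\ldots$ with
$Q_0\subseteq\Sigma^+\times\Sigma$, maps $\pi:Q_{n+1}\to Q_n$, and a countably
complete ultrafilter $\mu_q^m$ on $Q_n$ for each $q\in Q_{n+1}$ and $m\geq0$.
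We require the following.
\begin{enumerate}
\item[(L1)] $\mu_q^0$ is the principal ultrafilter at $\pi q$.
\item[(L2)] If $q\in Q_1$ and $\pi q=(s,a)$, then $\mu_q^1$ concentrates on
  pairs with first component $s\cdot a$.
\item[(L3)] For $q\in Q_{n+2}$, $X\subseteq Q_n$, and $m,l\geq0$,
\[
 X\in\mu_{\pi q}^{m+l}\quad\text{iff}\quad
 \{r\in Q_{n+1}:X\in\mu_r^l\}\in\mu_q^m.
\]
\end{enumerate}
\end{definition}
Taking $l=0$ in (L3) gives
\begin{equation}\label{eq:proj}
 X\in\mu_{\pi q}^m\quad\text{iff}\quad\pi^{-1}X\in\mu_q^m.
\end{equation}

For a closed formula $\varphi$ of depth at most $n$, we define the set
$\sem\varphi_n\subseteq Q_n$ of points at which it holds. At a point that
projects to $(s,a)\in Q_0$, atomic formulas are evaluated with $h=s$,
$v=\last(s)$, $h'=s\cdot a$, and $v'=a$. Connectives and quantifiers are
evaluated pointwise, using all constants as instances. For $q\in Q_{n+1}$,
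\begin{align*}
 q\in\sem{\nx\psi}_{n+1}&\quad\text{iff}\quad\sem\psi_n\in\mu_q^1,\\
 q\in\sem{\Box\psi}_{n+1}&\quad\text{iff}\quad
   \sem\psi_n\in\mu_q^m\text{ for all }m\geq0.
\end{align*}
Induction on $\varphi$, using~\eqref{eq:proj}, shows that
$\sem\varphi_{n+1}=\pi^{-1}\sem\varphi_n$.

\begin{lemma}\label{lem:sound}
If $\varphi$ is derivable in $\CN$, then in every layered model, for all
sufficiently large $n$, all closed instances of $\varphi$ hold throughout
$Q_n$.
\end{lemma}
\begin{proof}
We use induction on the derivation. It suffices to find one suitable $n$.
The axiom $\Hist$ holds on $Q_0$, and the prime axioms hold on $Q_1$ by (L2).
For an inference, choose $n$ so that the premises hold throughout $Q_n$ and
the conclusion has depth at most $n$.

Consider a FOL step and a point $q\in Q_n$. Interpret $v,h,v',h'$ by their
values at $q$, and each fresh predicate by the truth values at $q$ of the
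instances of its modal formula. This expansion of $\mathcal I$ satisfies the
coalesced premises. Hence the conclusion holds at $q$.

The remaining steps are $\Nat$ steps. Fix $q\in Q_{n+1}$, and declare a closed
formula $\psi$ of depth at most $n$ true at position $m$ iff
$\sem\psi_n\in\mu_q^m$. Rigid sentences receive their correct values. The
clauses for connectives and for quantifiers over $\Nat$ hold because $\mu_q^m$
is a countably complete ultrafilter. If $\psi$ has depth less than $n$, then
by (L3) and~\eqref{eq:proj},
\[
 \{r:\sem\psi_{n-1}\in\mu_r^l\}\in\mu_q^m
 \quad\text{iff}\quad\sem\psi_{n-1}\in\mu_{\pi q}^{m+l}
 \quad\text{iff}\quad\sem\psi_n\in\mu_q^{m+l}.
\]
For $l=1$ this is the clause for $\nx$. Intersecting over all $l$ gives the
clause for $\Box$, again by countable completeness.

Extend the assignment to a trace by evaluating deeper formulas recursively,
choosing arbitrary values where no clause applies. All closed instances of the
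premises hold everywhere in this trace. Those of the conclusion therefore hold
at position $0$. By (L1) they hold at $\pi q$, and hence at $q$.
\end{proof}

\subsection{Unprovability of the server property}

\begin{theorem}\label{thm:exact}
For infinite $\Sigma$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Sigma$ is small;
\item[(b)] every valid property is provable in $\CB$;
\item[(c)] every valid property is provable in $\CN$;
\item[(d)] $\Server$ is provable in $\CN$.
\end{enumerate}
Moreover, $\Server$ is not provable in $\Co$ for any infinite $\Sigma$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:small} gives (a)$\imp$(b), and (b)$\imp$(c)$\imp$(d) is
immediate. Assume that (a) fails, and let $W$ be a non-principal countably
complete ultrafilter on $S$.

Let every $Q_n$ be $\Sigma^+\times\Sigma$, with $\pi$ the identity. Write a
pair $(s,a)$ as the sequence $s\cdot a$, and write $qa^m$ for $q$ followed by
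$m$ copies of $a$. Put $q_0=\langle\none,\none\rangle$. For $q\neq q_0$, let
$\mu_q^m$ be principal at $q\,\last(q)^m$. Let $\mu_{q_0}^m$ be the image of
$W$ under $p\mapsto q_0p^m$. Conditions (L1) and (L2) are clear. So is (L3),
unless $q=q_0$ and $m\geq1$, in which case both sides say that
$\{p:q_0p^{m+l}\in X\}\in W$.

At $q_0$ we have $|h|=1$ and $v=\none$. For $p\in S$, every point $q_0p^m$
satisfies $\mathit{Next}\lor v'=v$. For a fixed $p_0\in S$, the formula
$\Box(v=p_0)$ fails at $q_0p^m$ whenever $p\neq p_0$. Since $W$ is
non-principal, $\mathit{Fair}(p_0)$ holds at $q_0$. Thus $\mathit{Spec}$ holds
at $q_0$. But $\Diamond(v=\none)$ fails at every $q_0p^2$, so $\Server$ fails
at $q_0$ in all layers in which it is evaluated. By Lemma~\ref{lem:sound}, (d)
fails.

For the last assertion, let $W$ be any non-principal ultrafilter on $S$.
Evaluate formulas at $q_0p,q_0p^2,\ldots$ as in the ordinary behavior formed
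by these points. All derivable formulas hold there. At $q_0$, let $\nx\psi$
hold iff $\psi$ holds at $q_0p$ for $W$-almost all $p$. Let $\Box\psi$ hold at
$q_0$ iff $\psi$ holds at $q_0$ and $\Box\psi$ holds at $q_0p$ for $W$-almost
all $p$. As before, the axioms hold at $q_0$, FOL steps preserve truth at
$q_0$, and $\Server$ fails at $q_0$.

A closed instance of a PTL step involves only finitely many propositional
subformulas. Choose $p$ such that each of them has its $W$-majority value at
$q_0p$. Then $q_0,q_0p,q_0p^2,\ldots$ is a propositional model that gives these
subformulas the values just defined. So PTL steps preserve truth at $q_0$ as
well, and $\Server$ is not provable in $\Co$.
\end{proof}

\section{Proving Flat Properties}\label{sec:flat}

The server has a fairness condition for each client. A specification with
finitely many fairness conditions, together with a termination or leads-to
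assertion between state formulas, gives a flat property. For such properties
one need not recover the actual behavior. Any behavior that satisfies the same
actions at the same times will do.

Call a tower $(U_m)_{m\geq m_0}$ \emph{well-founded} if, for every choice of
sets $X_m\in U_m$, some $\sigma\in\Sigma^\omega$ satisfies $\sigma\rs m\in X_m$
for all $m\geq m_0$.

\subsection{Completeness with one measurable cardinal}

In this subsection, $U$ is a normal measure on $\kappa$ and $V=L[U]$.
Kunen~\cite{kunen} proved that $\kappa$ is then the only measurable cardinal,
and that every countably complete ultrafilter is isomorphic to a finite power
$U^r$ with $r\geq0$ (see also~\cite[Theorem~5.1.1]{goldberg}).

The ultrapower $j:V\to M$ by $U^r$ is the $r$-fold iterated ultrapower by $U$.
Let $I$ be the set of its $r$ critical points. We use two standard facts about
finite iterations~\cite[Chapter~19]{jech}, the second of which incorporates
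Rowbottom's theorem.
\begin{enumerate}
\item[(K1)] Every element of $M$ is $j(f)(I)$ for some function $f$ on
  $[\kappa]^r$. Every $\beta<j(\kappa)$ outside $I$ is $j(f)(I\cap\beta)$ for
  some $f:[\kappa]^i\to\kappa$, where $i$ is the size of $I\cap\beta$.
\item[(K2)] For $Y\subseteq[\kappa]^r$, we have $I\in j(Y)$ iff
  $[C]^r\subseteq Y$ for some $C\in U$.
\end{enumerate}
They imply
\begin{equation}\label{eq:crit}
 I=\bigcap_{C\in U}j(C).
\end{equation}
Indeed, $I\subseteq j(C)$ by (K2). If $\beta=j(f)(I\cap\beta)$, then $\beta$
is not closed under $j(f)$, whereas the ordinals closed under $f$ form a club,
which belongs to $U$.

For $g:\Sigma^+\to\kappa$, let $\Dec(g)$ be the set of sequences $s\cdot a$,
with $s\in\Sigma^+$ and $a\in\Sigma$, such that $g[s\cdot a]<g[s]$.

\begin{lemma}\label{lem:dichotomy}
Assume $V=L[U]$. If a tower $(U_m)_{m\geq m_0}$ is not well-founded, then there
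are $g:\Sigma^+\to\kappa$ and $n\geq m_0$ such that
$\Dec(g)\cap\Sigma^m\in U_m$ for all $m>n$.
\end{lemma}
\begin{proof}
Let $j_m:V\to M_m$ be the ultrapower by $U_m$. Let $I_m$ be its set of
critical points as an iteration of $U$, and let $a_m\in M_m$ be represented by
the identity. Restriction of sequences induces elementary embeddings
$k_m:M_m\to M_{m+1}$ with $k_m\circ j_m=j_{m+1}$ and $k_m(a_m)=a_{m+1}\rs m$.
By~\eqref{eq:crit}, $k_m$ maps $I_m$ into $I_{m+1}$. The direct limit
$I_\infty$ of the $I_m$ is a countable linear order.

Suppose that $I_\infty$ is well-ordered, and let $X_m\in U_m$. By (K1), write
$a_m=j_m(f_m)(I_m)$. Then
\[
 j_m(f_m)(I_m)\in j_m(X_m),\qquad
 j_{m+1}(f_m)(k_m[I_m])=j_{m+1}(f_{m+1})(I_{m+1})\rs m.
\]
Apply (K2) to each of these countably many statements, describing $k_m[I_m]$
by its positions within $I_{m+1}$. Let $C\in U$ be the intersection of the
resulting sets. Embed $I_\infty$ into $C$, preserving order, and let $J_m$ be
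the image of $I_m$. Then $f_m(J_m)\in X_m$ and
$f_m(J_m)=f_{m+1}(J_{m+1})\rs m$. The union of these sequences shows that the
tower is well-founded, contrary to assumption.

Hence $I_\infty$ has an infinite descending sequence. Represent its terms at
levels $n_0<n_1<\cdots$ by functions $g_i:\Sigma^{n_i}\to\kappa$. Then
$g_{i+1}[s]<g_i[s\rs n_i]$ for $U_{n_{i+1}}$-almost all $s$. Take $n=n_0$ and
\[
 g[s]=\omega\cdot g_i[s\rs n_i]+(n_{i+1}-|s|)
 \qquad\text{for }n_i\leq|s|<n_{i+1},
\]
with $g[s]=0$ on shorter sequences. At the levels $n_{i+1}$ the first summand
decreases almost everywhere. At the other levels above $n_0$ it is unchanged
and the second summand decreases.
\end{proof}

\begin{theorem}\label{thm:flat}
Assume $V=L[U]$. For every $\Sigma$, every valid flat property is provable
in $\CB$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:small} we may assume that $\Sigma$ is not small. Then
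$\kappa<\lambda$, and the set $G$ of functions $\Sigma^+\to\kappa$ belongs to
$V_\lambda$. We argue in $\CB$, using the tower of Lemma~\ref{lem:tower}.

We first derive
\begin{equation}\label{eq:nodec}
 g\in G\imp\neg\Box(h\in\Dec(g)).
\end{equation}
Assume $g\in G$ and $\Box(h\in\Dec(g))$, and let $\alpha=g[h]$. By PTL, $h$
always belongs to $\{s\in\Dec(g):g[s]\leq\alpha\}$. By~\eqref{eq:box}, the
image of each $U_m$ under $g$ concentrates on the small set $\alpha+1$. It is
therefore principal at some ordinal $\alpha_m$. Since $U_{m+1}$ projects to
$U_m$ and concentrates on $\Dec(g)$, we have $\alpha_{m+1}<\alpha_m$ for all
$m\geq|h|$. This is impossible.

Next we derive that the tower is well-founded. Otherwise,
Lemma~\ref{lem:dichotomy} and~\eqref{eq:box} give $g\in G$ and $n\geq|h|$ with
$\Box(|h|\leq n\lor h\in\Dec(g))$. Together with $D(\Sigma^{n+1})$, this yields
$\Diamond\Box(h\in\Dec(g))$ by PTL. But a PTL step from~\eqref{eq:nodec} gives
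$g\in G\imp\neg\Diamond\Box(h\in\Dec(g))$.

Now let $\theta$ be a valid flat property. Its maximal action subformulas
$A_1,\ldots,A_k$ are closed. The \emph{type} of a sequence of length at least
two is the set of those $A_i$ that hold when $v$ and $v'$ are its last two
entries. Let $E_\sigma$ consist of the sequences $s$ of length at least two
that have the same type as $\sigma\rs|s|$, and put
$P\deq\Box(h'\in E_\sigma)$. By PTL and $\Hist$, the formula $P$ implies
$A_i\equiv\widehat{A_i}$ for each $i$.

It remains to derive $\exists\sigma\in\Sigma^\omega:P$. Let $n=|h|$. There are
finitely many types, so for each $m>n$ the type is constant on some
$X_m\in U_m$. Well-foundedness gives $\sigma$ with $\sigma\rs m\in X_m$, and
hence $X_m\subseteq E_\sigma$, for all $m>n$. By~\eqref{eq:box} we have
$\Box(|h|\leq n\lor h\in E_\sigma)$. Since $|h|=n$, this gives $P$ by PTL.
Lemma~\ref{lem:transfer} completes the proof.
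\end{proof}

\subsection{An unprovable countdown}

A cardinal $\kappa$ is \emph{$(\kappa+2)$-strong} if it is the critical point
of an elementary embedding $j:V\to M$ into a transitive class with
$V_{\kappa+2}\subseteq M$. We use the finite initial segments of Radin's
measure sequence for $j$~\cite{radin}, and we prove the facts about them that
we need.

Write $\forall^Wx$ for ``for $W$-almost all $x$''. For
$\vec x=(x_1,\ldots,x_m)$, let $\forall^W\vec x$ abbreviate
$\forall^Wx_m\cdots\forall^Wx_1$. The order matters: the last entry is chosen
first.

An \emph{$n$-sequence} is a tuple $w=\langle\kappa_w,W_0,\ldots,W_{n-1}\rangle$
in which $\kappa_w$ is inaccessible and each $W_i$ is a $\kappa_w$-complete
ultrafilter on $V_{\kappa_w}$. For $n\geq1$, let $\tp(w)$ be its last entry,
and let $\pi w$ be the result of deleting that entry.

\begin{definition}[Good sequences]
Every $0$-sequence is good. An $(n+1)$-sequence $w$ is good if $\pi w$ is good,
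$W=\tp(w)$ concentrates on good $n$-sequences and, when $n\geq1$, the following
hold for $W^-=\tp(\pi w)$.
\begin{enumerate}
\item[(G1)] $W^-$ is the image of $W$ under $\pi$.
\item[(G2)] For every $l\geq1$ and every $(1+l)$-ary relation $R$ on
  $V_{\kappa_w}$,
\[
 \forall^Wx\ \forall^{\tp(x)}\vec y:R(x,\vec y)\quad\text{iff}\quad
 \forall^{W^-}\vec y\ \forall^Wx:R(x,\vec y).
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
If $\kappa$ is $(\kappa+2)$-strong, then there are good $n$-sequences $u_n$,
for all $n$, with $u_0=\langle\kappa\rangle$ and $\pi u_{n+1}=u_n$. Moreover,
$\forall^{\tp(u_1)}x:\beta<\kappa_x<\kappa$ holds for each $\beta<\kappa$.
\end{lemma}
\begin{proof}
Obtain $u_{n+1}$ from $u_n$ by appending
\[
 W_n=\{X\subseteq V_\kappa:u_n\in j(X)\}.
\]
The entries of $u_n$ lie in $V_{\kappa+2}\subseteq M$, and its rank is less
than $j(\kappa)$. So $u_n\in j(V_\kappa)$, and $W_n$ is a $\kappa$-complete
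ultrafilter. The last assertion of the lemma says that
$j(\beta)<\kappa<j(\kappa)$.

Assume that $u_n$ is good. This statement quantifies only over elements and
subsets of $V_\kappa$, so it also holds in $M$. Hence $W_n$ concentrates on
good $n$-sequences. For $n\geq1$, condition (G1) holds because
$u_n\in j(\pi^{-1}X)$ iff $u_{n-1}\in j(X)$. By the definition of $W_n$, the
left side of (G2) says
\[
 \forall^{W_{n-1}}\vec y:j(R)(u_n,\vec y),
\]
which has the same meaning in $M$ and in $V$. The tuples $\vec y$ lie in
$V_\kappa$ and are fixed by $j$. Thus $j(R)(u_n,\vec y)$ holds iff
$\forall^{W_n}x:R(x,\vec y)$. This proves (G2), so $u_{n+1}$ is good.
\end{proof}

\begin{theorem}\label{thm:countdown}
If $\kappa$ is $(\kappa+2)$-strong and $\Sigma=\kappa+2$, then $\Countdown$ is
not provable in $\CN$.
\end{theorem}
\begin{proof}
Let $Q_n$ consist of the pairs $(s,w)$ where $s\in\Sigma^+$ and $w$ is a good
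$n$-sequence with $\kappa_w\leq\kappa$. We identify a $0$-sequence with its
only entry, and we put $\pi(s,w)=(s,\pi w)$. For $q=(s,w)$ and
$\vec x=(x_1,\ldots,x_m)$ with $m\geq1$, let
\[
 q*\vec x=(s\cdot\kappa_w\cdot\kappa_{x_1}\cdots\kappa_{x_{m-1}},\ x_m).
\]
For $q\in Q_{n+1}$, define $\mu_q^0$ by (L1), and for $m\geq1$ let
\[
 X\in\mu_q^m\quad\text{iff}\quad\forall^{\tp(w)}\vec x:q*\vec x\in X.
\]
These are countably complete ultrafilters on $Q_n$, and they satisfy (L2).

To prove (L3), let $q=(s,w)\in Q_{n+2}$, $X\subseteq Q_n$, $W=\tp(w)$, and
$W^-=\tp(\pi w)$. The case $m=0$ follows from (L1). The case $l=0$ follows by
applying (G1) to each $x_i$. For $m,l\geq1$, let $R(\vec x,\vec y)$ say that
$(q*\vec x)*\vec y\in X$. This depends on each $x_i$ only through
$\kappa_{x_i}$. The right side of (L3) is the first of the following
statements, which we claim are equivalent:
\begin{align*}
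 &\forall^Wx_m\cdots\forall^Wx_1\ \forall^{\tp(x_m)}\vec y:R(\vec x,\vec y),\\
 &\forall^Wx_m\ \forall^{\tp(x_m)}\vec y\ \forall^Wx_{m-1}\cdots\forall^Wx_1:
    R(\vec x,\vec y),\\
 &\forall^{W^-}\vec y\ \forall^W\vec x:R(\vec x,\vec y),\\
 &\forall^{W^-}\vec y\ \forall^{W^-}\vec x:R(\vec x,\vec y).
\end{align*}
Once $x_m$ is fixed, $\vec y$ ranges over fewer than $\kappa_w$ tuples. Since
$W$ is $\kappa_w$-complete, a set of such tuples that depends on $x_i$ is
constant for $W$-almost all $x_i$. The quantifier over $\vec y$ therefore
commutes with $\forall^Wx_i$ for each $i<m$, which gives the first
equivalence. The second is (G2), and the third follows from (G1). The last
statement is the definition of $X\in\mu_{\pi q}^{m+l}$. So we have a layered
model.

Let $q_n=(\langle\kappa+1\rangle,u_n)$, with $u_n$ as in
Lemma~\ref{lem:good}. We claim that $\sem{v'<v}_0\in\mu_{q_1}^m$ for all $m$.
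For $m=0$ this says $\kappa<\kappa+1$. For $m=1$ it says that almost always
$\kappa_{x_1}<\kappa$. For $m\geq2$ it says that almost always
$\kappa_{x_m}<\kappa_{x_{m-1}}$. The last two statements follow from
Lemma~\ref{lem:good}, because $x_m$ is chosen before $x_{m-1}$.

Thus $|h|=1\land\Box(v'<v)$ holds at $q_1$. Since $\pi q_{n+1}=q_n$, it holds
at $q_n$ for every $n\geq1$. By Lemma~\ref{lem:sound}, $\Countdown$ is not
provable.
\end{proof}

\begin{corollary}
Assume that ZFC is consistent with the existence of a cardinal $\kappa$ that
is $(\kappa+2)$-strong. Then the statement ``for all $\lambda$ and $\Sigma$,
every valid flat property is provable in $\CN$'' is independent of ZFC, and
also of ZFC together with the existence of a measurable cardinal. The same
holds for $\CB$.
\end{corollary}
\begin{proof}
Both statements hold in $L[U]$ by Theorem~\ref{thm:flat}. Both fail in the
presence of such a $\kappa$ by Theorem~\ref{thm:countdown}. In each case there
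is a measurable cardinal.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Doligez et al.\ expect few proof steps to escape coalescing. Under our
assumptions on the backends and the history variable, the worst-case number is
exactly one for every infinite small state space. This includes any state
space built from the integers or the reals by finitely many power sets,
products, and function spaces. The result concerns provability rather than
convenience, since its proof eventually hands a semantic translation to the
FOL backend.

The restriction to small state spaces cannot be removed by improving any of
the three provers, because each is already perfect for what it sees. For
flat properties we have not located the threshold exactly. A measurable
cardinal does not suffice to refute completeness, and a $(\kappa+2)$-strong
cardinal does. The exact consistency strength of the failure remains open. We
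have also not considered proofs without the history variable, proofs confined
to formulas that are invariant under stuttering, or rules for prophecy
variables and flexible quantification.

\end{document}
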